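\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Quadratic convergence of Newton's method for solving generalized equations with generic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton's method for generalized equations in Banach spaces without assuming strong regularity. The equations are variational inequalities and Karush-Kuhn-Tucker systems with smooth, possibly nonmonotone, data and arbitrary convex constraints. We show that, for almost every right-hand side with respect to a Gaussian measure, the method is well defined and quadratically convergent near every solution that satisfies Robinson's constraint qualification. We assume that the leading operator is coercive up to compact terms, and that the nonlinear part of the constraint function takes values in the Cameron-Martin space. The analysis is based on a maximal inequality on Wiener space, which replaces the Banach Perturbation Lemma. As particular cases we obtain generic quadratic growth, and generic quadratic convergence of sequential quadratic programming, for optimal control problems with both control and pure state constraints.
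\end{abstract}

\section{Introduction}\label{intro}
We are concerned with Newton's method for the generalized equation
\begin{equation}\label{eq:ge}
f(u)+F(u)\ni (y,w).
\end{equation}
The unknown $u=(x,\lambda)$ lies in $X\times Y^*$, where $X$ is a Hilbert space and $Y$ is a Banach space. The right-hand side $(y,w)$ lies in $X\times Y$, and
\begin{equation}\label{eq:fF}
f(x,\lambda):=\big(a(x)+g'(x)^*\lambda,\,-g(x)\big),\qquad
F(x,\lambda):=\{(p,z):(p,\lambda)\in\partial\Theta(x,z)\}.
\end{equation}
Here $a$ and $g$ are smooth, and $\Theta$ is any proper lower semicontinuous convex function on $X\times Y$. If $Y=\{0\}$ and $\Theta$ is the indicator function $I_C$ of a convex set, then \eqref{eq:ge} is the variational inequality $a(x)+N_C(x)\ni y$. If $a=\nabla j$, then \eqref{eq:ge} is the Karush-Kuhn-Tucker (KKT) system of the problem
\begin{equation}\label{eq:opt}
\text{minimize}\quad J(x):=j(x)-\la y,x\ra+\Theta(x,g(x)+w).
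\end{equation}
The choice $\Theta(x,z)=I_C(x)+I_K(z)$ gives the constraints $x\in C$ and $g(x)+w\in K$.

Newton's method for \eqref{eq:ge}, due to Josephy \cite{Josephy}, is the iteration
\begin{equation}\label{eq:newton}
f(u_k)+f'(u_k)(u_{k+1}-u_k)+F(u_{k+1})\ni(y,w),\qquad k=0,1,\ldots .
\end{equation}
For \eqref{eq:opt} it is the sequential quadratic programming (SQP) method. Its classical analysis assumes that the solution is strongly regular in the sense of Robinson \cite{Robinson}; see \cite{DR}. Under this assumption Ferreira and Silva \cite{FS} gave a local analysis in Banach spaces by means of a majorant function, and they proposed weakening strong regularity as a further problem. Weaker hypotheses that have been used include semistability with hemistability \cite{Bonnans}, metric regularity \cite{DR}, strong subregularity \cite{CDK} and error bounds \cite{LW}. Each of them is a hypothesis on the unknown solution, so one would like to know how often any of them holds.

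For smooth equations the answer is classical. By the theorems of Sard and Smale \cite{Smale}, all solutions of a smooth Fredholm equation of index zero are regular for a generic right-hand side. There are analogues for nonlinear programs with finitely many constraints \cite{SR} and for semi-algebraic problems \cite{DIL}, both in finite dimensions. For general convex constraints, however, strong regularity is not generic, even for monotone problems \cite{DIL}.

Infinitely many nonlinear constraints bring a second difficulty. Under second-order conditions, solutions are in general only H\"older stable, with exponent $1/2$, with respect to perturbations of the constraints \cite{BS}. The linearization error in \eqref{eq:newton} is quadratic in the step, so this exponent gives no contraction. The standard example is optimal control with pure state constraints. Stability and convergence results in that area use independence conditions on constraints of first order \cite{AM,DH}, assumptions on the structure of the contact set \cite{BH}, or mixed constraints in place of pure ones \cite{GMR}.

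In this paper we prove a theorem of Sard-Smale type for \eqref{eq:ge}. For Gaussian almost every $(y,w)$, Newton's method is locally well defined and quadratically convergent at \emph{every} solution satisfying Robinson's constraint qualification. Nothing is assumed about $\Theta$ beyond convexity and lower semicontinuity. We need no second-order sufficient condition, strict complementarity, independence of constraints or polyhedricity. The theorem covers equations that are strongly regular at none of their solutions. As far as we know, it gives the first generic quadratic convergence result for SQP with control and pure state constraints.

The proof has two parts. The first removes the nonmonotonicity by a term of finite rank and applies the area formula. This follows Smale's reduction \cite{Smale}; see \cite{Shannon} for Lipschitz mappings, and \cite{DL} for a related use of Rademacher's theorem in optimization. No term of finite rank controls the multipliers, and the second part, Proposition~\ref{pr:calm}, deals with them. It shows that the solutions of a monotone system, multipliers included, are almost everywhere calm with respect to all perturbations in the Cameron-Martin space, with one constant for all directions. In finite dimensions, estimates of this kind follow from the differentiability theorems of Alexandrov and Mignot \cite{Mignot}. Those theorems fail in Hilbert space \cite{MM}; for second derivatives of convex functions on Gaussian spaces see \cite{BG,FU}. We combine the positivity of the divergence of a monotone mapping with Hopf's maximal ergodic theorem, whose constant does not depend on the dimension. The final passage from an error bound and solvability to quadratic convergence is that of Bonnans \cite{Bonnans}.

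Section~\ref{sec:prel} contains the background and the calmness estimate. The main result is stated in Section~\ref{sec:main}, prepared in Section~\ref{sec:aux} and proved in Section~\ref{sec:proof}. Section~\ref{sec:apl} treats variational inequalities, SQP and optimal control, and Section~\ref{sec:final} contains some final remarks.

\section{Preliminaries}\label{sec:prel}
Throughout, $X$ is a real separable Hilbert space, identified with its dual, and $Y$ is a real separable Banach space. We fix a Gaussian measure $\mu$ on $X$ and a centered Gaussian measure $\nu$ on $Y$. Both are nondegenerate, that is, every nonzero continuous linear functional has positive variance. The letters $\xi,\xi_1,\xi_2$ denote independent random vectors with law $\nu$. The following facts can be found in \cite{Bogachev}.

The covariance of $\mu$ has an orthonormal basis of eigenvectors. Let $P_n$ be the orthogonal projection onto the span of the first $n$ of them. Then $\mu$ is the product of a measure on $P_nX$, equivalent to Lebesgue measure, and a measure on $(P_nX)^\perp$.

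The \emph{Cameron-Martin space} $H$ of $\nu$ is a Hilbert space, compactly and densely embedded in $Y$. We have $\E\|\xi\|<\infty$. For $\lambda\in Y^*$, the variable $\la\lambda,\xi\ra$ is normal with mean zero and standard deviation
$$
\|\lambda\|_*:=\sup\{\la\lambda,h\ra:\|h\|_H\le1\}.
$$
On the ball $\BB_M:=\{\lambda\in Y^*:\|\lambda\|\le M\}$, the norm $\|\cdot\|_*$ induces the weak$^*$ topology. We always give $\BB_M$ this compact metric topology. For $u=(x,\lambda)\in X\times Y^*$ and $v=(\zeta,h)\in X\times H$ we write
$$
|u|:=\|x\|+\|\lambda\|_*,\qquad |v|:=\|\zeta\|+\|h\|_H.
$$
The law of $(\xi_1,\xi_2)$ is invariant under plane rotations. With $\sigma_t:=\sqrt{1-e^{-2t}}$, the Ornstein-Uhlenbeck operators $T_tq(w):=\E\, q(e^{-t}w+\sigma_t\xi)$ are positive contractions of $L^1(\nu)$, and $T_t1=1$.

We will use the following two classical results; see \cite{Hopf} and \cite{EG}, respectively.
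\begin{theorem}\label{th:hopf}
Let $T$ be a positive linear contraction of $L^1(\nu)$ with $T1=1$. If $0\le q\in L^1(\nu)$ and $\beta>0$, then
$\nu\{\sup_{k\ge1}k^{-1}\sum_{i=0}^{k-1}T^iq>\beta\}\le\|q\|_{L^1}/\beta$.
\end{theorem}
\begin{theorem}\label{th:area}
A Lipschitz mapping of $\R^n$ into itself sends null sets to null sets. It also sends the set of points at which it has no invertible derivative to a null set.
\end{theorem}

We will compare \eqref{eq:ge} with monotone systems of the following kind.
\begin{definition}\label{def:model}
Let $B\subset X$ be closed and convex, and let $\alpha,M>0$. A \emph{monotone model} on $B$ is a pair $(b,\Psi)$ with the following properties. The function $b:B\to X$ is Lipschitz, and $\la b(x)-b(x'),x-x'\ra\ge\alpha\|x-x'\|^2$ on $B$. The function $\Psi$ is proper, lower semicontinuous and convex on $X\times Y$, $\dom\Psi\subset B\times Y$, and $\Psi(x,w')\le\Psi(x,w)+M\|w'-w\|$ for all $x,w,w'$. The \emph{solution mapping} of the model is
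$$
\Gamma(\eta,w):=\{(x,\lambda)\in B\times Y^*:(\eta-b(x),\lambda)\in\partial\Psi(x,w)\},\qquad(\eta,w)\in X\times Y.
$$
\end{definition}
\begin{lemma}\label{le:model}
The sets $\Gamma(\eta,w)$ are nonempty and contained in $B\times\BB_M$. For $(x,\lambda)\in\Gamma(\eta,w)$ and $(x',\lambda')\in\Gamma(\eta',w')$,
\begin{equation}\label{eq:mon}
\alpha\|x-x'\|^2\le\la\eta-\eta',x-x'\ra+\la\lambda-\lambda',w-w'\ra.
\end{equation}
In particular, the component $x=:S(\eta,w)$ is unique, and $S$ is continuous and $1/\alpha$-Lipschitz in $\eta$. Moreover, there is a Borel function $\Lambda:X\times Y\to\BB_M$ such that $(S(\eta,w),\Lambda(\eta,w))\in\Gamma(\eta,w)$ for all $(\eta,w)$.
\end{lemma}
\begin{proof}
For small $t>0$, the mapping $x\mapsto\operatorname{prox}_{t\Psi(\cdot,w)}(x-tb(x)+t\eta)$ is a contraction of $B$. At its fixed point $x$, the vector $p:=\eta-b(x)$ is a subgradient of $\Psi(\cdot,w)$. The convex function $w'\mapsto\inf_{x'}\{\Psi(x',w')-\la p,x'\ra\}$ is finite at $w$ and $M$-Lipschitz, so it has a subgradient $\lambda$ at $w$. Then $(p,\lambda)\in\partial\Psi(x,w)$.

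The bound $\|\lambda\|\le M$ follows from the Lipschitz property of $\Psi$. Inequality \eqref{eq:mon} follows from the monotonicity of $\partial\Psi$ and the strong monotonicity of $b$, and it gives the assertions about $S$. Since $S$ is continuous and $\Psi$ is lower semicontinuous, the mapping that sends $(\eta,w)$ to its set of multipliers has a closed graph in $(X\times Y)\times\BB_M$. As $\BB_M$ is compact, the Kuratowski-Ryll-Nardzewski theorem \cite[Theorem 12.13]{Kechris} provides a Borel selection.
\end{proof}

In the next lemma, $q_t$ plays the role of the divergence of $\Lambda$ along $H$, smoothed by $T_t$. No derivative of $\Lambda$ is needed to define it.
\begin{lemma}\label{le:max}
Let $\Lambda:Y\to\BB_M$ be Borel and monotone. For $w\in Y$ and $t>0$ put $w_t:=e^{-t}w+\sigma_t\xi$ and
$$
q_t(w):=\frac{1}{\sigma_t}\,\E\la\Lambda(w_t),\xi\ra,\qquad
q^*(w):=\liminf_{n\to\infty}\ \sup_{k\ge1}\frac1k\sum_{i=1}^kq_{i/n}(w).
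$$
Then $q^*(w)<\infty$ for $\nu$-almost every $w$. For each such $w$ there is $C_1>0$ such that every interval $[\tau,2\tau]$, $\tau>0$, contains a number $t$ with
\begin{equation}\label{eq:EQ}
\E\la\Lambda(w_t)-\lambda,\,w_t-w\ra\le C_1t,\qquad\forall\,\lambda\in\BB_M.
\end{equation}
\end{lemma}
\begin{proof}
Since $\E\la\Lambda(e^{-t}w),\xi\ra=0$, monotonicity gives $q_t\ge0$. Let $s_1,s_2>0$ and $s:=(s_1^2+s_2^2)^{1/2}$. The vectors $\xi':=(s_1\xi_1+s_2\xi_2)/s$ and $\xi'':=(s_1\xi_2-s_2\xi_1)/s$ are independent with law $\nu$, and $\xi_2=(s_2\xi'+s_1\xi'')/s$. Hence, for every $z\in Y$,
$$
\frac1{s_2}\,\E\la\Lambda(z+s_1\xi_1+s_2\xi_2),\xi_2\ra=\frac1s\,\E\la\Lambda(z+s\xi),\xi\ra.
$$
We use this identity with $s_2=\sigma_t$, first for $(z,s_1)=(e^{-t-t'}w,\,e^{-t}\sigma_{t'})$ and then for $(z,s_1)=(0,e^{-t})$. It gives
$$
T_{t'}q_t=q_{t+t'},\qquad\int q_t\,d\nu=\E\la\Lambda(\xi),\xi\ra\le M\,\E\|\xi\|.
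$$
Apply Theorem~\ref{th:hopf} with $T=T_{1/n}$ and $q=q_{1/n}$, and then Fatou's lemma as $n\to\infty$. We obtain $\nu\{q^*>\beta\}\le M\,\E\|\xi\|/\beta$, which proves the first statement.

Now let $q^*(w)<C_0$ and $\tau>0$. Choose $n$ so large that $k:=\lfloor2\tau n\rfloor\ge3$, and such that $\sum_{i=1}^kq_{i/n}(w)\le C_0k$. At least $k/3$ of the numbers $i/n$, $1\le i\le k$, lie in $[\tau,2\tau]$. So one of them, say $t$, satisfies $q_t(w)\le3C_0$. The left-hand side of \eqref{eq:EQ} equals
$$
\sigma_t^2q_t(w)-(1-e^{-t})\,\E\la\Lambda(w_t)-\lambda,w\ra,
$$
which is at most $(6C_0+2M\|w\|)t$.
\end{proof}

The following estimate takes the place of the Banach Perturbation Lemma in our analysis.
\begin{proposition}\label{pr:calm}
Let $\Gamma$ be the solution mapping of a monotone model on a bounded set $B$. There is a Borel set $Z_1\subset X\times Y$ with $(\mu\otimes\nu)(Z_1)=0$ such that each $(\eta,w)\notin Z_1$ admits a constant $C$ with
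\begin{equation}\label{eq:calm}
|u_1-u_0|\le C|v|
\end{equation}
for all $v=(\zeta,h)\in X\times H$, $u_0\in\Gamma(\eta,w)$ and $u_1\in\Gamma(\eta+\zeta,w+h)$.
\end{proposition}
\begin{proof}
Take $\Lambda$ from Lemma~\ref{le:model}. By \eqref{eq:mon}, each $\Lambda(\eta,\cdot)$ is monotone. The corresponding function $q^*$ of Lemma~\ref{le:max} is Borel in $(\eta,w)$, so $Z_1:=\{q^*=\infty\}$ is a Borel set. It is null by Fubini's theorem.

Fix $(\eta,w)\notin Z_1$ and write $u_i=(x_i,\lambda_i)$. The values of $\Gamma$ are uniformly bounded, so we may assume $|v|<1/5$. Let $|v|<\rho\le1/5$, and choose $t\in[9\rho^2,18\rho^2]$ satisfying \eqref{eq:EQ}. Since $t\le1$, we have $\sigma_t^2\ge(1-e^{-2})t$, and so $\sigma_t\ge2\rho$. Consider the random third point
$$
(x_2,\lambda_2):=(S(\eta,w_t),\Lambda(\eta,w_t)),\qquad Q:=\la\lambda_2-\lambda_0,w_t-w\ra.
$$
By \eqref{eq:mon}, $Q\ge\alpha\|x_2-x_0\|^2\ge0$, and by \eqref{eq:EQ}, $Q\le7C_1t$ with probability at least $6/7$. A standard normal variable exceeds $1$ with probability greater than $1/7$. We can therefore fix a value of $\xi$ for which
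\begin{equation}\label{eq:xi}
Q\le7C_1t\qquad\text{and}\qquad\la\lambda_1-\lambda_0,\xi\ra\ge\|\lambda_1-\lambda_0\|_*.
\end{equation}

Put $p_0:=\eta-b(x_0)$, $p_1:=\eta+\zeta-b(x_1)$ and $p_2:=\eta-b(x_2)$. The pairs $(p_i,\lambda_i)$ are subgradients of $\Psi$ at $(x_0,w)$, $(x_1,w+h)$ and $(x_2,w_t)$, respectively. Adding the subgradient inequalities along the cycle $0\to1\to2\to0$, we get
$$
\la\lambda_1-\lambda_0,w_t-w-h\ra\le Q+\la p_2-p_0,x_2-x_0\ra+\la p_1-p_0,x_1-x_0\ra-\la p_1-p_0,x_2-x_0\ra.
$$
Let $L$ be a Lipschitz constant of $b$. The right-hand side is at most
$$
Q-\alpha\|x_1-x_0\|^2+\rho\|x_1-x_0\|+(\rho+L\|x_1-x_0\|)\|x_2-x_0\|
\le-\frac\alpha2\|x_1-x_0\|^2+C_2(Q+\rho^2),
$$
where $C_2$ depends only on $\alpha$ and $L$. By \eqref{eq:xi}, the left-hand side is at least
$$
(\sigma_t-\|h\|_H)\|\lambda_1-\lambda_0\|_*-2Mt\|w\|\ge\rho\|\lambda_1-\lambda_0\|_*-2Mt\|w\|.
$$
Since $t\le18\rho^2$, we conclude that
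$$
\frac\alpha2\|x_1-x_0\|^2+\rho\|\lambda_1-\lambda_0\|_*\le C_3\rho^2,
$$
with $C_3$ independent of $\rho$, $v$, $u_0$ and $u_1$. Thus $|u_1-u_0|\le C\rho$, and it remains to let $\rho\downarrow|v|$.
\end{proof}

\section{Local convergence of Newton's method}\label{sec:main}
We now state the main result. It concerns the solutions that satisfy Robinson's constraint qualification, which for \eqref{eq:ge} reads as follows.
\begin{definition}\label{def:cq}
Let $\bar z:=g(\bar x)+w$ and $(\bar x,\bar z)\in\dom\Theta$. The point $\bar x$, and any solution $(\bar x,\bar\lambda)$ of \eqref{eq:ge}, is called \emph{qualified} if
$$
0\in\inte\{z-\bar z-g'(\bar x)(x-\bar x):(x,z)\in\dom\Theta\},
$$
where the interior is taken in $Y$.
\end{definition}
This holds automatically if $Y=\{0\}$, or if $\dom\Theta$ has the form $C\times Y$. For inequality constraints in a space of continuous functions, it is the linearized Slater condition.

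\begin{theorem}\label{th:main}
Let $\Omega\subset X$ be open, and let $\Theta$ be a proper lower semicontinuous convex function on $X\times Y$. Let $a:\Omega\to X$ and $g:\Omega\to H$ satisfy:
\begin{itemize}
\item[{\bf h1)}] $a$ is differentiable, $g$ is twice differentiable, and $a'$ and $g''$ are locally Lipschitz;
\item[{\bf h2)}] for each $x\in\Omega$, $a'(x)$ is the sum of a coercive operator and a compact operator;
\item[{\bf h3)}] for each $x\in\Omega$ and $\lambda\in Y^*$, the Hessian $\nabla^2\la\lambda,g\ra(x)$ is compact.
\end{itemize}
Then there is a Borel set $\mathcal N\subset X\times Y$ with $(\mu\otimes\nu)(\mathcal N)=0$ and with the following property. For every $(y,w)\notin\mathcal N$ and every qualified solution $\bar u$ of \eqref{eq:ge}, there are $r,\kappa,K>0$ with $Kr\le1/2$ such that, in the ball $U:=\{u\in X\times Y^*:|u-\bar u|\le r\}$, the following hold.
\begin{itemize}
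\item[{\rm(i)}] For $v\in X\times H$, every solution $u\in U$ of
\begin{equation}\label{eq:pert}
f(u)+F(u)\ni(y,w)+v
\end{equation}
satisfies $|u-\bar u|\le\kappa|v|$, and such a solution exists if $|v|\le r/\kappa$. In particular, $\bar u$ is the only solution of \eqref{eq:ge} in $U$.
\item[{\rm(ii)}] For every $u_k\in U$, the subproblem \eqref{eq:newton} has a solution $u_{k+1}\in U$, and every such solution satisfies
$$
|u_{k+1}-\bar u|\le K|u_k-\bar u|^2.
$$
Thus Newton's method is well defined in $U$ from every starting point in $U$, and every sequence that it generates in $U$ converges quadratically to $\bar u$.
\end{itemize}
\end{theorem}

\begin{remark}
In finite dimensions $H=Y$, conditions {\bf h2} and {\bf h3} always hold, and $\mathcal N$ has Lebesgue measure zero. In general, the requirement $g(\Omega)\subset H$ concerns only the nonlinear part of the constraints, because a bounded linear operator $A:X\to Y$ can be moved into the function $\Theta(x,Ax+z)$. A mean of $\nu$ can be moved into $\Theta$ in the same way, and rescaling $\nu$ does not change $H$ as a set. So the theorem applies to arbitrarily small random perturbations of a given problem.
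\end{remark}
\begin{remark}\label{re:ex}
The theorem does not follow from generic strong regularity, or even generic metric regularity. Take $X=\R$, $Y=\{0\}$, $a(x)=-x$ and $\Theta''=\frac12+1_A$, where both $A$ and its complement have positive measure in every interval. The function $f+F$ is then monotone on no interval. Its local extrema are dense, so it is metrically regular at no point.

Nor can $\|\cdot\|_H$ and $\|\cdot\|_*$ be replaced by the norms of $Y$ and $Y^*$. Take $X=\R$, $Y=\ell^1$, $a(x)=x$, $g=0$ and $\Theta(x,z)=\|z\|_1$. Almost surely, $\bar\lambda=(\operatorname{sign}w_i)_i$. Replacing $w_i$ by $0$ is a perturbation of norm $|w_i|\to0$, and it produces multipliers at every $\ell^\infty$-distance in $[0,2]$ from $\bar\lambda$.
\end{remark}
For the rest of this section we assume the hypotheses of Theorem~\ref{th:main}.

\subsection{Preliminary results}\label{sec:aux}
Our goal here is to represent \eqref{eq:ge} locally by countably many monotone models, chosen independently of $(y,w)$, and to construct the set $\mathcal N$. We first truncate the multipliers. Fix $M_\Theta>0$ such that the domain of the conjugate $\Theta^*$ meets $X\times\BB_{M_\Theta}$. For $M\ge M_\Theta$ define
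\begin{equation}\label{eq:trunc}
\Theta_M(x,z):=\sup\{\la p,x\ra+\la\lambda,z\ra-\Theta^*(p,\lambda):p\in X,\ \lambda\in\BB_M\}.
\end{equation}
This function is proper, lower semicontinuous, convex and $M$-Lipschitz in $z$, and $\Theta_M\le\Theta$. Let $F_M$ be defined by \eqref{eq:fF} with $\Theta_M$ in place of $\Theta$. We also write $\Theta_\infty:=\Theta$ and $F_\infty:=F$.

\begin{lemma}\label{le:trunc}
If $\|\lambda\|<M$, then $F_M(x,\lambda)=F(x,\lambda)$, and $\Theta_M(x,z)=\Theta(x,z)$ for every $(p,z)$ in this set.
\end{lemma}
\begin{proof}
The function $\Theta^*+I_{X\times\BB_M}$ is proper, convex and weak$^*$ lower semicontinuous, so it is the conjugate of $\Theta_M$. Hence $(p,\lambda)\in\partial\Theta_M(x,z)$ if and only if $(p,\lambda)$ attains the supremum in \eqref{eq:trunc}. Likewise, $(p,\lambda)\in\partial\Theta(x,z)$ if and only if it attains the same supremum taken over $X\times Y^*$. The function being maximized is concave, so these conditions are equivalent when $\|\lambda\|<M$, and the two suprema then agree.
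\end{proof}

\begin{lemma}\label{le:cq}
Let $\bar u=(\bar x,\bar\lambda)$ be a qualified solution of \eqref{eq:ge}. There are $\varepsilon>0$ and $M_0\ge\max\{\|\bar\lambda\|,M_\Theta\}$ such that, for every $M\in(M_0,\infty]$, the conditions
$$
f(x,\lambda)+F_M(x,\lambda)\ni(y',w'),\qquad\|x-\bar x\|+\|y'-y\|+\|w'-w\|\le\varepsilon
$$
imply $\|\lambda\|\le M_0$.
\end{lemma}
\begin{proof}
The mapping $(x,\tau)\mapsto\{z-\bar z-g'(\bar x)(x-\bar x):\Theta(x,z)\le\tau\}$ has a closed convex graph, and $0$ is interior to its range. By the Robinson-Ursescu theorem \cite[Theorem 2.70]{BS}, it sends neighborhoods of $(\bar x,\Theta(\bar x,\bar z))$ to neighborhoods of $0$. Thus there is $\delta>0$ such that each $\omega\in Y$ with $\|\omega\|\le\delta$ can be written as
$$
\omega=z_\omega-\bar z-g'(\bar x)(x_\omega-\bar x),\qquad\|x_\omega-\bar x\|\le1,\qquad\Theta(x_\omega,z_\omega)\le\Theta(\bar x,\bar z)+1.
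$$
Put $z:=g(x)+w'$. The subgradient inequality for $\Theta_M$ at $(x,z)$ gives
$$
\Theta(\bar x,\bar z)+1\ge\Theta_M(x,z)+\la y'-a(x),x_\omega-x\ra+\la\lambda,z_\omega-z-g'(x)(x_\omega-x)\ra.
$$
Since $M\ge\|\bar\lambda\|$, the affine minorant of $\Theta$ at $(\bar x,\bar z)$ provided by \eqref{eq:ge} is also a minorant of $\Theta_M$. Therefore we can choose $\varepsilon\le1$, independently of $M$ and $\omega$, so that
$$
\Theta_M(x,z)\ge\Theta(\bar x,\bar z)-1,\qquad\|a(x)-a(\bar x)\|\le1,\qquad\|z_\omega-z-g'(x)(x_\omega-x)-\omega\|\le\delta/2.
$$
Taking the supremum over $\omega$, we obtain $\delta\|\lambda\|/2\le2+2(\|y-a(\bar x)\|+2)$.
\end{proof}

Let $\Omega_\Theta$ be the set of $x\in\Omega$ such that $(x,z)\in\dom\Theta$ for some $z$.
\begin{lemma}\label{le:chart}
Let $M_\Theta\le M<\infty$ and $\hat x\in\Omega_\Theta$. There are a closed ball $B\subset\Omega$ centered at $\hat x$, on which $a'$ and $g''$ are Lipschitz, a projection $P=P_n$, and constants $\alpha,c>0$, such that
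\begin{equation}\label{eq:gard}
\la a'(x)d,d\ra+\frac c2\|Pd\|^2\ge3\alpha\|d\|^2,\qquad
\la\lambda,g''(x)(d,d)\ra+\frac c2\|Pd\|^2\ge-\alpha\|d\|^2
\end{equation}
for all $x\in B$, $\lambda\in\BB_M$ and $d\in X$. With $\phi(x):=\frac c4\|Px\|^2+\frac\alpha2\|x\|^2$, the functions
$$
b(x):=a(x)+cPx-\nabla\phi(x),\qquad\Psi(x,w):=\Theta_M(x,g(x)+w)+\phi(x)+I_B(x)
$$
form a monotone model on $B$. For $u=(x,\lambda)$ with $x\in\inte B$, and for any $(y,w)$, its solution mapping satisfies
\begin{equation}\label{eq:link}
f(u)+F_M(u)\ni(y,w)\quad\Longleftrightarrow\quad u\in\Gamma(y+cPx,w).
\end{equation}
\end{lemma}
\begin{proof}
By {\bf h2}, $a'(\hat x)$ is the sum of a compact operator $R_0$ and an operator that is coercive with some constant $4\alpha$. By {\bf h3} and the compactness of $\BB_M$, the operators $R_0$ and $\nabla^2\la\lambda,g\ra(\hat x)$, $\lambda\in\BB_M$, form a norm compact family of compact operators. Thus, for large $n$, every member $R$ of this family satisfies $\|R-P_nRP_n\|\le\alpha/2$, and so
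$$
\la Rd,d\ra\ge-\|R\|\,\|P_nd\|^2-\frac\alpha2\|d\|^2.
$$
Taking $c$ large and then $B$ small gives \eqref{eq:gard}.

The first inequality in \eqref{eq:gard} makes $b$ strongly monotone. The second makes $\la\lambda,g\ra+\phi$ convex on $B$ for each $\lambda\in\BB_M$. By \eqref{eq:trunc}, $\Psi$ is then a supremum of continuous convex functions on $B\times Y$. It is $M$-Lipschitz in $w$ and finite when $x=\hat x$. So $(b,\Psi)$ is a monotone model.

Finally, $(x,w)\mapsto(x,g(x)+w)$ is a diffeomorphism of $(\inte B)\times Y$, and the subgradients of a convex function are its Fr\'echet subgradients. Hence, for $x\in\inte B$,
$$
(p,\lambda)\in\partial\Psi(x,w)\quad\Longleftrightarrow\quad(p-\nabla\phi(x)-g'(x)^*\lambda,\ \lambda)\in\partial\Theta_M(x,g(x)+w).
$$
With $p=y+cPx-b(x)$, this is \eqref{eq:link}.
\end{proof}

We call the data of Lemma~\ref{le:chart} a \emph{chart of level $M$}, and we write $V:=PX$. Since $X$ is separable, for each integer $M\ge M_\Theta$ we can fix countably many charts of level $M$ whose open balls cover $\Omega_\Theta$. From now on only these charts are used.

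\begin{lemma}\label{le:sard}
There is a Borel set $\mathcal N$ with $(\mu\otimes\nu)(\mathcal N)=0$ such that the following holds in every chart. If $(\eta-cPS(\eta,w),w)\notin\mathcal N$, then the estimate \eqref{eq:calm} is valid at $(\eta,w)$, and the mapping
\begin{equation}\label{eq:G}
G:V\to V,\qquad G(e):=e-cP\,[S(\eta+e,w)-S(\eta,w)],
\end{equation}
has an invertible derivative at $e=0$.
\end{lemma}
\begin{proof}
It suffices to treat one chart. Take $Z_1$ from Proposition~\ref{pr:calm}, and let $Z_2$ be the set of $(\eta,w)$ for which $G$ has no invertible derivative at $0$. The set $Z_2$ is Borel, because $S$ is continuous and $V$ has finite dimension. The mapping $\Phi(\eta,w):=(\eta-cPS(\eta,w),w)$ is continuous. Thus $\Phi(Z_1\cup Z_2)$ is an analytic set, and hence universally measurable \cite[Theorem 21.10]{Kechris}.

For $\eta'\in V^\perp$ and $w\in Y$, $\Phi$ maps the slice $(\eta'+V)\times\{w\}$ into itself and is Lipschitz there. The points of $Z_2$ in the slice are those at which this restriction has no invertible derivative. By Fubini's theorem, $Z_1$ meets almost every slice in a Lebesgue null set. Theorem~\ref{th:area} then shows that $\Phi(Z_1\cup Z_2)$ meets almost every slice in a Lebesgue null set. By Fubini's theorem again, it is $(\mu\otimes\nu)$-null, and so it is contained in a Borel null set.
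\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
Take $\mathcal N$ from Lemma~\ref{le:sard}. Let $(y,w)\notin\mathcal N$, and let $\bar u=(\bar x,\bar\lambda)$ be a qualified solution. Take $M_0$ from Lemma~\ref{le:cq}, an integer $M>M_0$, and a chart of level $M$ with $\bar x\in\inte B$. Put $\bar\eta:=y+cP\bar x$. By Lemma~\ref{le:trunc} and \eqref{eq:link}, $\bar u\in\Gamma(\bar\eta,w)$. Hence $(\bar\eta-cPS(\bar\eta,w),w)=(y,w)$, and Lemma~\ref{le:sard} applies at $(\bar\eta,w)$. Let $G$ be given by \eqref{eq:G} at this point, and put $D:=G'(0)$. Below, $C$ denotes constants that depend only on the objects fixed so far.

\smallskip\noindent{\bf Step 1: a comparison inequality.}
Let $e\in V$, $v=(\zeta,h)\in X\times H$ and $u=(x,\lambda)\in\Gamma(\bar\eta+e+\zeta,w+h)$. By \eqref{eq:calm},
\begin{equation}\label{eq:A}
|u-\bar u|\le C(\|e\|+|v|).
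\end{equation}
Choose $u'=(x',\lambda')\in\Gamma(\bar\eta+e,w)$. Then $|u'-\bar u|\le C\|e\|$ as well, and \eqref{eq:mon} gives
$$
\alpha\|x-x'\|^2\le|v|\,|u-u'|\le C|v|(\|e\|+|v|).
$$
Since $e-cP(x'-\bar x)=G(e)$, it follows that
\begin{equation}\label{eq:B}
\|e-cP(x-\bar x)-De\|\le\|G(e)-De\|+C\sqrt{|v|(\|e\|+|v|)}.
\end{equation}
Here $\|G(e)-De\|=o(\|e\|)$ as $e\to0$.

\smallskip\noindent{\bf Step 2: the two estimates.}
Let $r_1\in(0,1]$ be small, and let $u$ solve \eqref{eq:pert} with $|u-\bar u|\le r_1$. Suppose first that $|v|\le r_1$. Lemma~\ref{le:cq}, applied to $F_\infty$, gives $\|\lambda\|\le M_0<M$. By Lemma~\ref{le:trunc} and \eqref{eq:link}, Step 1 applies with $e:=cP(x-\bar x)$. As $D$ is invertible and $e$ is small, \eqref{eq:B} yields $\|e\|^2\le C|v|(\|e\|+|v|)$, and hence $\|e\|\le C|v|$. Now \eqref{eq:A} gives
\begin{equation}\label{eq:sub}
|u-\bar u|\le\kappa|v|,
\end{equation}
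where we may take $\kappa\ge1$. If $|v|>r_1$, then \eqref{eq:sub} is trivial. Note that \eqref{eq:sub} remains valid when $r_1$ is decreased.

Next consider the linearization error $E_f(u_0,u):=f(u)-f(u_0)-f'(u_0)(u-u_0)$. With $d:=x-x_0$, its two components are
$$
[a(x)-a(x_0)-a'(x_0)d]+[g'(x)-g'(x_0)-g''(x_0)(d,\cdot)]^*\lambda_0+[g'(x)-g'(x_0)]^*(\lambda-\lambda_0)
$$
and $-[g(x)-g(x_0)-g'(x_0)d]$. Since $g$ takes values in $H$, we have $E_f(u_0,u)\in X\times H$. By {\bf h1},
\begin{equation}\label{eq:err}
|E_f(u_0,u)|\le K_0\|x-x_0\|\,|u-u_0|,\qquad x,x_0\in B,\quad|u_0-\bar u|\le1.
\end{equation}
A point $u$ solves the Newton subproblem at $u_0$ if and only if it solves \eqref{eq:pert} with $v=E_f(u_0,u)$. If $u$ is such a point, and both $u$ and $u_0$ are within $r_1$ of $\bar u$, then \eqref{eq:sub} and \eqref{eq:err} give
$|u-\bar u|\le2\kappa K_0(|u-\bar u|^2+|u_0-\bar u|^2)$. Put $K:=4\kappa K_0$ and decrease $r_1$ so that $Kr_1\le1/2$. Then
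\begin{equation}\label{eq:quad}
|u-\bar u|\le K|u_0-\bar u|^2.
\end{equation}

\smallskip\noindent{\bf Step 3: a solvability criterion.}
Let $\rho>0$ and $V_\rho:=\{e\in V:\|e\|\le\rho\}$. Suppose that for each $e\in V_\rho$ we are given $u(e)=(x(e),\lambda(e))$ and $v(e)=(\zeta(e),h(e))$, with $x(\cdot)$ continuous and
\begin{equation}\label{eq:family}
u(e)\in\Gamma(\bar\eta+e+\zeta(e),\,w+h(e)),\qquad|v(e)|\le C\rho^2.
\end{equation}
Put $\tilde G(e):=e-cP(x(e)-\bar x)$. By \eqref{eq:B},
\begin{equation}\label{eq:Gt}
\sup_{e\in V_\rho}\|\tilde G(e)-De\|=o(\rho),\qquad\rho\to0,
\end{equation}
uniformly over all such families with a given constant in \eqref{eq:family}. So, for small $\rho$, the mapping $e\mapsto e-D^{-1}\tilde G(e)$ sends $V_\rho$ into itself. By Brouwer's theorem, $\tilde G$ has a zero in $V_\rho$.

At any such zero $e$ we have $\bar\eta+e=y+cPx(e)$, and \eqref{eq:A} gives $|u(e)-\bar u|\le C\rho\le r_1$. By \eqref{eq:link}, $f(u(e))+F_M(u(e))\ni(y,w)+v(e)$. For small $\rho$, Lemma~\ref{le:cq} gives $\|\lambda(e)\|<M$. By Lemma~\ref{le:trunc}, $u(e)$ therefore solves \eqref{eq:pert} with $v=v(e)$.

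In particular, given $v$ with $|v|\le\rho^2$, we can take $v(e)\equiv v$ and choose $u(e)$ by Lemma~\ref{le:model}. This shows that \eqref{eq:pert} has a solution within $r_1$ of $\bar u$.

\smallskip\noindent{\bf Step 4: existence of the Newton iterate.}
Let $|u_0-\bar u|\le\rho$ and $A_0:=a'(x_0)+\nabla^2\la\lambda_0,g\ra(x_0)$. By \eqref{eq:gard} at $\bar u$ and continuity, $A_0+cP$ is coercive with constant $\alpha$ when $\rho$ is small. Therefore
$$
\tilde b(x):=a(x_0)+A_0(x-x_0)+cP(x-\bar x),\qquad
\tilde\Psi(x,w'):=\Theta_M\big(x,\,g(x_0)+g'(x_0)(x-x_0)+w'\big)
$$
form a monotone model on $X$. Its solution mapping $\tilde\Gamma$ is characterized by
\begin{equation}\label{eq:Gamt}
u\in\tilde\Gamma(y',w')\quad\Longleftrightarrow\quad f(u_0)+f'(u_0)(u-u_0)+F_M(u)\ni\big(y'-cP(x-\bar x),\,w'\big).
\end{equation}
For $e\in V_\rho$ choose $u(e)\in\tilde\Gamma(y+e,w)$. By Lemma~\ref{le:model}, $x(e)$ is continuous in $e$.

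By \eqref{eq:Gamt}, $\bar u\in\tilde\Gamma((y,w)-E_f(u_0,\bar u))$, and $|E_f(u_0,\bar u)|\le K_0\rho^2$. Inequality \eqref{eq:mon} for $\tilde\Gamma$ gives
$$
\alpha\|x(e)-\bar x\|^2\le C\rho\|x(e)-\bar x\|+C\rho^2.
$$
Hence $\|x(e)-\bar x\|\le C\rho$, and $x(e)\in\inte B$ for small $\rho$. Put $v(e):=E_f(u_0,u(e))$. Combining \eqref{eq:Gamt} with \eqref{eq:link}, we obtain the inclusion in \eqref{eq:family}. By \eqref{eq:err} and \eqref{eq:A},
$$
|v(e)|\le C\rho\,(|u(e)-\bar u|+\rho)\le C\rho\,(\rho+|v(e)|).
$$
For small $\rho$ this gives the inequality in \eqref{eq:family}. Step 3 now provides a point $u$ within $r_1$ of $\bar u$ that solves \eqref{eq:pert} with $v=E_f(u_0,u)$. This point solves the Newton subproblem at $u_0$.

Finally, fix $\rho\le1$ small enough for Steps 3 and 4, and put $r:=\min\{r_1,\rho^2\}$. If $|v|\le r/\kappa$ and $u_0\in U$, the solutions found in those steps lie in $U$, by \eqref{eq:sub} and \eqref{eq:quad}. This proves (i) and (ii).
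\end{proof}

\section{Particular cases}\label{sec:apl}
In this section we apply Theorem~\ref{th:main} to variational inequalities and to optimization, and we verify its hypotheses for two classes of control problems.

\subsection{Variational inequalities}
The first result is the generic counterpart of Josephy's theorem. Here the set-valued part need not be a subdifferential.
\begin{theorem}\label{th:vi}
Let $a:\Omega\to X$ have a locally Lipschitz derivative satisfying {\bf h2}, and let $F:X\rightrightarrows X$ be maximal monotone. Then, for $\mu$-almost every $y$, statements {\rm(i)} and {\rm(ii)} of Theorem~\ref{th:main} hold at every solution of $a(x)+F(x)\ni y$.
\end{theorem}
\begin{proof}
If $F$ is a subdifferential, this is Theorem~\ref{th:main} with $Y=\{0\}$. In general we repeat the proof with $Y=\{0\}$, with $F_M:=F$, with charts centered at points of $\Omega\cap\dom F$, and with
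$$
\Gamma(\eta):=\{x\in B:\eta\in a(x)+cPx+F(x)+N_B(x)\}.
$$
The operator $F+N_B$ is maximal monotone, because $\dom F$ meets $\inte B$ \cite{Rock}. So Lemma~\ref{le:model} holds with a resolvent in place of the proximal mapping. It holds in the same way for the mapping $\tilde\Gamma$ defined by \eqref{eq:Gamt}. The equivalence \eqref{eq:link} is immediate, and \eqref{eq:calm} holds everywhere because $S$ is Lipschitz. Lemmas~\ref{le:trunc} and~\ref{le:cq} are not needed, and the remaining arguments are unchanged.
\end{proof}

\subsection{Sequential quadratic programming}
Let $a=\nabla j$ and $A_k:=\nabla^2j(x_k)+\nabla^2\la\lambda_k,g\ra(x_k)$. Then \eqref{eq:newton} is the KKT system of the subproblem
\begin{equation}\label{eq:sqp}
\min_x\ \la\nabla j(x_k)-y,x-x_k\ra+\frac12\la A_k(x-x_k),x-x_k\ra+\Theta\big(x,\,g(x_k)+g'(x_k)(x-x_k)+w\big).
\end{equation}
\begin{theorem}\label{th:sqp}
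Assume {\bf h1}--{\bf h3} with $a=\nabla j$, and let $(y,w)\notin\mathcal N$. Then every qualified local minimizer $\bar x$ of \eqref{eq:opt} has a unique multiplier $\bar\lambda$, and there is $\beta>0$ such that
$$
J(x)\ge J(\bar x)+\beta\|x-\bar x\|^2\qquad\text{for all $x$ near $\bar x$}.
$$
Moreover, statements {\rm(i)} and {\rm(ii)} of Theorem~\ref{th:main} hold at $(\bar x,\bar\lambda)$, and in {\rm(ii)} the point $x_{k+1}$ can be chosen to be a local minimizer of \eqref{eq:sqp}.
\end{theorem}
\begin{proof}
A multiplier exists by \cite[Theorem 3.9]{BS}, applied to the equivalent problem with the constraint $(x,g(x)+w,\tau)\in\operatorname{epi}\Theta$. The set of multipliers is convex, so (i) makes it a singleton.

We keep the notation of Section~\ref{sec:proof}. Let $J_M\le J$ be obtained from $J$ by replacing $\Theta$ with $\Theta_M$. For $e\in V$ put
$$
m(e):=\min_{x\in B}\Big\{J_M(x)+\frac1{2c}\|cP(x-\bar x)-e\|^2\Big\}.
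$$
The function being minimized is the sum of $\Psi(\cdot,w)$ and a smooth function with gradient $b-\bar\eta-e$. So it is $\alpha$-strongly convex, and its minimizer is $x_e:=S(\bar\eta+e,w)$. The function $m(e)-\|e\|^2/(2c)$ is concave and has the continuous supergradient $-P(x_e-\bar x)$. Hence $\nabla m=G/c$. Thus $m$ is twice differentiable at $0$, $\nabla m(0)=0$, and $D$ is symmetric.

For small $e$, \eqref{eq:link} shows that $x_e$, with some multiplier, solves the truncated equation with right-hand side $(y+G(e),w)$. By Lemmas~\ref{le:cq} and~\ref{le:trunc}, $J_M(x_e)=J(x_e)$. Therefore $m(e)\ge J(x_e)\ge J(\bar x)=m(0)$. It follows that the invertible operator $D$ is positive definite, and $m(e)\ge m(0)+\beta_1\|e\|^2$ near $0$ for some $\beta_1>0$. For $x$ near $\bar x$ and $e:=cP(x-\bar x)$, strong convexity gives
$$
J(x)\ge J_M(x)\ge m(e)+\frac\alpha2\|x-x_e\|^2\ge J(\bar x)+\beta_1\|e\|^2+\frac\alpha2\|x-x_e\|^2.
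$$
Since $\|x-\bar x\|\le\|x-x_e\|+\|e\|/\alpha$, quadratic growth follows.

For the last statement, let $\tilde J$ be the objective of \eqref{eq:sqp} at $u_0$. Define $\tilde J_M$ and $\tilde m$ from $\tilde J$ as above, minimizing now over $X$. The minimizer is the point $x(e)$ of Step 4, and $\nabla\tilde m=\tilde G/c$. By \eqref{eq:Gt}, $\la\tilde G(e),e\ra>0$ when $\|e\|=\rho$ and $\rho$ is small. So $\tilde m$ attains its minimum over $V_\rho$ at an interior point $e_*$, and $\tilde G(e_*)=0$. We use this zero in Step 3. For $x$ near $x(e_*)$ we have $cP(x-\bar x)\in V_\rho$, and
$$
\tilde J(x)\ge\tilde J_M(x)\ge\tilde m(cP(x-\bar x))\ge\tilde m(e_*)=\tilde J_M(x(e_*))=\tilde J(x(e_*)).
$$
The last equality holds by Lemma~\ref{le:trunc}.
\end{proof}

\subsection{Optimal control with pure state constraints}
We treat two problems in which $x$ is the control and the state $s=s(x)$ has been eliminated. To verify {\bf h2} and {\bf h3}, we use the fact that a self-adjoint operator $R$ is compact if $\la Rd_n,d_n\ra\to0$ for every weakly null sequence $\{d_n\}$.

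Let $\mathcal O\subset\R^N$, $N\le3$, be a bounded smooth domain. Put $X:=L^2(\mathcal O)$ and $Y:=H^2(\mathcal O)\cap H_0^1(\mathcal O)$, and let $\mathcal A:=-\Delta:Y\to X$ have eigenvalues $\omega_i$ and orthonormal eigenfunctions $\varphi_i$. Given $s_d\in X$, $\gamma>0$ and nonempty closed convex sets $\mathcal C\subset X$ and $\mathcal K\subset Y$, consider
\begin{equation}\label{eq:pde}
\min\ \frac12\|s-s_d\|_{L^2}^2+\frac\gamma2\|x\|^2-\la y,x\ra\quad\text{subject to}\quad-\Delta s+s^3=x,\quad x\in\mathcal C,\quad s+w\in\mathcal K.
\end{equation}
Let $\nu$ be the law of $\epsilon\sum_i\omega_i^{-2}\theta_i\varphi_i$, where $\epsilon>0$ and the $\theta_i$ are independent standard normal variables. The series converges in $Y$, because $\omega_i\asymp i^{2/N}$. So the perturbation $w$ is at least as regular as the states.
\begin{corollary}\label{cor:pde}
For $(\mu\otimes\nu)$-almost every $(y,w)$, the conclusions of Theorem~\ref{th:sqp} hold at every qualified local minimizer of \eqref{eq:pde}.
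\end{corollary}
\begin{proof}
The Cameron-Martin space is $H=\mathcal A^{-1}Y$. The space $Y$ is an algebra, compactly embedded in $C(\overline{\mathcal O})$. The mapping $s\mapsto\mathcal As+s^3$ is a smooth bijection from $Y$ to $X$ with invertible derivative, so $s(\cdot):X\to Y$ is smooth. Write
$$
s(x)=\mathcal A^{-1}x+g(x),\qquad g(x):=-\mathcal A^{-1}(s(x)^3),\qquad\Theta(x,z):=I_{\mathcal C}(x)+I_{\mathcal K}(\mathcal A^{-1}x+z),
$$
and put $j(x):=\frac12\|s(x)-s_d\|_{L^2}^2+\frac\gamma2\|x\|^2$. Then $g:X\to H$ and $j$ are smooth, which gives {\bf h1}. If $\{d_n\}$ is weakly null, then $s'(x)d_n\to0$ uniformly. Hence
$$
g''(x)(d_n,d_n)=s''(x)(d_n,d_n)=-(\mathcal A+3s^2)^{-1}\big(6s\,(s'(x)d_n)^2\big)\to0\quad\text{in }Y.
$$
This proves {\bf h3}. It also shows that $\nabla^2j(x)-\gamma I$ is compact, which gives {\bf h2}.
\end{proof}
Here \eqref{eq:sqp} is the usual subproblem, with the constraints $x\in\mathcal C$ and $s(x_k)+s'(x_k)(x-x_k)+w\in\mathcal K$. If $\mathcal C=X$, every feasible point is qualified. If $\mathcal K=\{z:z\le\psi\}$ with $\psi$ continuous, then a feasible point $\bar x$ is qualified as soon as $s(\bar x)+s'(\bar x)(x-\bar x)+w<\psi$ on $\overline{\mathcal O}$ for some $x\in\mathcal C$.

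Our second problem is governed by an ordinary differential equation. Let $\ell,\beta_0,\beta_1,\psi$ be $C^\infty$ functions, and let $\mathcal C_0\subset\R^m$ and $\mathcal K_0\subset\R^l$ be nonempty closed convex sets. Consider
\begin{equation}\label{eq:ode}
\begin{gathered}
\min\ \int_0^1\Big(\ell(s)+\frac12\|x\|^2-\la y,x\ra\Big)dt\quad\text{subject to}\quad\dot s=\beta_0(s)+\beta_1(s)x,\quad s(0)=s_0,\\
x(t)\in\mathcal C_0\ \text{ a.e.},\qquad\psi(s(t))+w(t)\in\mathcal K_0\ \text{ for all }t\in[0,1].
\end{gathered}
\end{equation}
Put $X:=L^2(0,1;\R^m)$ and $Y:=C([0,1];\R^l)$. Let $\nu$ be the law of $\epsilon W$, where $W$ is a Brownian motion with an independent standard normal initial value.
\begin{corollary}\label{cor:ode}
For $(\mu\otimes\nu)$-almost every $(y,w)$, the conclusions of Theorem~\ref{th:sqp} hold at every qualified local minimizer of \eqref{eq:ode}.
\end{corollary}
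\begin{proof}
Now $H=H^1(0,1;\R^l)$. By the implicit function theorem, the set $\Omega$ of controls whose state exists on $[0,1]$ is open, and $s(\cdot):\Omega\to H^1$ is smooth. Thus $g(x):=\psi(s(x))$ and $j(x):=\int_0^1\ell(s(x))\,dt+\frac12\|x\|^2$ satisfy {\bf h1}. We take for $\Theta$ the indicator function of the two convex constraints.

If $\{d_n\}$ is weakly null, then $z_n:=s'(x)d_n\to0$ uniformly. The function $s''(x)(d_n,d_n)$ solves the linearized equation with zero initial value and source
$$
\beta_0''(s)(z_n,z_n)+\beta_1''(s)(z_n,z_n)\,x+2(\beta_1'(s)z_n)\,d_n.
$$
This source tends to $0$ in $L^2$, so $s''(x)(d_n,d_n)\to0$ uniformly. The chain rule gives {\bf h3} and the compactness of $\nabla^2j(x)-I$.
\end{proof}
Neither corollary makes an assumption on the contact set, on the order of the state constraint, or on the way it interacts with the control constraint.

\section{Final remarks}\label{sec:final}
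For the equations studied here, the local quadratic convergence usually derived from strong regularity holds for almost every right-hand side, even when strong regularity never does. The result has three limitations. It gives no information on a prescribed right-hand side. It does not assert that the Newton iterate is unique, or give an explicit radius. And the multipliers converge only in the norm $\|\cdot\|_*$, the norm of $Y^*$ being too strong for the error bound by Remark~\ref{re:ex}.

Two questions seem natural. The first is to estimate the distribution of the convergence radius, for which the weak type bound in Lemma~\ref{le:max} is a starting point. The second is to find the generic order of convergence when the nonlinear part of the constraints is rougher than the Cameron-Martin space.

\end{document}
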